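\documentclass[a4paper]{amsart}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iact}{\mathrm{IACT}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Optimal diffuse initialisation of conditional particle filters}
\author{Claude}
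\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With a proper initial distribution and bounded potentials, a conditional particle filter with $N$ particles has autocorrelations of order at most $1/N$. We determine what is achievable when the initial distribution is uniform on $\R^d$. For a general hidden Markov model, and among all exchangeable ways of placing the initial particles, the smallest worst-case autocorrelation is asymptotic to an explicit constant times $N^{-2/(d+2)}$. The constant involves the first Dirichlet eigenvalue of the ball, and a stratified sample from the squared eigenfunction attains it. We also solve the large-$N$ optimal scaling problem for the Gaussian auxiliary initialisation of Karppinen and Vihola. The optimal proposal covariance is proportional to the smoothing covariance, and the logit of the optimal acceptance rate grows as $\frac{2}{d+2}\log N$, which explains a relationship that they observed numerically. Their rule of targeting the acceptance rate $0.8$ can lose an unbounded factor. We give a replacement which has no model-dependent constants and selects the asymptotically optimal scale for general models. For normal targets, it gives a mean squared jump within a universal factor of the optimum for all $N$ and $d$.
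\end{abstract}

\maketitle

\section{Introduction}

The conditional particle filter (CPF) \cite{pmcmc} is a Markov transition which leaves the smoothing distribution of a hidden Markov model (HMM) invariant. If the potentials are bounded, it approaches independent sampling at the rate $1/N$ in the number of particles \cite{alv,ldm}. This presupposes that the initial particles can be drawn from the prior. In statistics, the initial state often has a flat prior. The initial particles must then be placed relative to the reference trajectory, which carries the only available information about the location of the posterior.

Karppinen and Vihola \cite{kv} do this with an auxiliary variable, in the spirit of \cite{fm}: a pseudo-state is drawn around the reference, and the particles are drawn around the pseudo-state. For a single time step, this is the multiple proposal scheme of \cite{tjelmeland}. They adapt the proposal to the smoothing covariance and to an acceptance rate near $0.8$. They also report that the logit of the best acceptance rate looks linear in $\log N$, with a dependence on the state dimension $d$ for which they found no clear pattern. They leave open both a justification of the acceptance rate heuristic and the design of better rules.

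We answer these questions, together with the one behind them: how well can any initialisation perform? There are two sources of autocorrelation. A cloud of particles of width $s$ remembers the location of the reference, which contributes a term of order $s^{-2}$. The cloud also has only about $N/s^d$ particles where the posterior lives, which contributes a term of order $s^d/N$. We show that no arrangement of the particles escapes this trade-off, we find its exact constant, and we give a method which attains it. For the Gaussian method of \cite{kv}, the same analysis gives the optimal covariance and acceptance rate. It also gives an identity which holds at the optimum with the same constant for every model, and which can be used for tuning, much like the $0.234$ rule \cite{rgg}.

Earlier theory concerns other regimes. The bounds in \cite{alv,ldm,cs} and the expansions in \cite{dkp} keep a proper initial distribution fixed. The number of independent proposals is tuned in \cite{lv}. Random-walk CPFs are analysed for fixed $N$ and $d\to\infty$ in \cite{ft}. For a single time step and log-concave targets, \cite{pz} bounds the spectral gap by a multiple of $(\log N+\log d)^2/d$, which carries no information when $d$ is fixed and $N$ is large. Limiting kernels as $N\to\infty$ are identified in \cite{madprops}, and the question of how the step size should depend on $N$ is raised in \cite{carigi} for Crank--Nicolson proposals. Grid and stratified proposals appear in \cite{neal,craiu}. The squared Dirichlet eigenfunction is familiar from second-order minimax estimation \cite{levit,bickel}, as the density of least Fisher information on a bounded set. We are not aware of an earlier use of it in particle filtering.

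Section \ref{sec:model} defines the model and the class of algorithms. Section \ref{sec:main} states the general results. Section \ref{sec:examples} gives guarantees at finite $N$ for two models studied in \cite{kv}, and Section \ref{sec:discussion} discusses the scope of the results. The proofs are in the appendices.

\section{The model and exchangeable initialisations}
\label{sec:model}

We consider smoothing distributions of Feynman--Kac form, with a flat initial measure on $\R^d$:
\begin{equation}\label{eq:model}
\pi(\ud x_{1:T})=\frac1{\cZ}\,\ud x_1\,G_1(x_1)\prod_{k=2}^T M_k(x_{k-1},\ud x_k)\,G_k(x_{k-1},x_k).
\end{equation}
Here the $M_k$ are Markov transitions, $G_k\ge0$, and $0<\cZ<\infty$. Let $p$ be the density of $X_1$ under $\pi$, with mean $\mu$ and covariance $\Sigma$, and let $\xi=\Sigma^{-1/2}(X_1-\mu)$ be the standardised initial state.

\begin{assumption}\label{a:model}
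\begin{enumerate}[(i)]
\item The potentials $G_1,\ldots,G_T$ are bounded.
\item The density $p$ has moments of all orders.
\item The average of $G_1$ over a ball of radius $t$ tends to zero as $t\to\infty$, uniformly in the centre of the ball.
\end{enumerate}
\end{assumption}

Condition (i) implies that $p$ is bounded. Condition (iii) asks that the first observation says something about the state. It holds if $G_1$ is integrable, or if $G_1(x)\to0$ uniformly as one coordinate of $x$ tends to $\pm\infty$. No mixing, smoothness or convexity is assumed. The random-walk and stochastic volatility models of \cite{kv} satisfy Assumption \ref{a:model}, the latter when the observations are non-zero.

\begin{definition}\label{d:init}
An \emph{initialisation} with $N\ge2$ particles is a Markov kernel $\Lambda$ from $\R^d$ to $(\R^d)^{N-1}$ such that the measure $m(\ud x^{1:N})=\ud x^1\,\Lambda(x^1,\ud x^{2:N})$ is invariant under permutations of the $N$ points.
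\end{definition}

\begin{algorithm}
\caption{$\text{CPF}(\dot x_{1:T};\Lambda,M_{2:T},G_{1:T},N)$}\label{alg:cpf}
\begin{algorithmic}[1]
\State Set $X_1^{(1)}=\dot x_1$ and draw $X_1^{(2:N)}\sim\Lambda(\dot x_1,\cdot)$.
\State Starting from these particles, run the forward pass of the CPF with multinomial resampling, keeping the reference $\dot x_{1:T}$ at index $1$.
\State Select indices $B_{1:T}$ by ancestor tracing \cite{pmcmc} or, if the $M_k$ have densities, by backward sampling \cite{whiteley}.
\State \textbf{output} $(X_1^{(B_1)},\ldots,X_T^{(B_T)})$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:cpf} defines a $\pi$-reversible and positive transition $P$ (Lemma \ref{l:reduce}). Unless we say otherwise, our results hold for both ways of selecting the path. Definition \ref{d:init} includes the following.
\begin{enumerate}[(i)]
\item The auxiliary initialisation of \cite{kv}, where $Q$ is any Lebesgue-reversible transition, $X_0\sim Q(\dot x_1,\cdot)$, and $X_1^{(2:N)}$ are independent draws from $Q(X_0,\cdot)$. The case $Q(x,\cdot)=N(x,C)$ is their `fully diffuse initialisation' CPF (FDI-CPF).
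\item Any random configuration $Z_{1:N}$, shifted so that a uniformly chosen point of it falls on the reference. This covers grids, stratified samples, antithetic samples and mixtures of scales.
\end{enumerate}

We measure efficiency per iteration, at stationarity. For $f$ with $\pi(f)=0$, let
\[
\Delta(f)=\sum_{k\ge1}\langle f,P^kf\rangle_\pi ,
\]
so that the integrated autocorrelation time is $\iact(f)=1+2\Delta(f)/\pi(f^2)$. The test functions, which may depend on the whole trajectory, are taken from
\[
\cF_K=\{f:\pi(f)=0,\ \pi(f^2)\le1,\ \pi(f^4)\le K^4\}.
\]
The \emph{acceptance rate} is $\alpha=\Pr(B_1\ne1)$. With backward sampling, it is the mean of the statistic used for adaptation in \cite{kv}.

\section{Optimal methods for diffuse initialisation}
\label{sec:main}

Let $\omega_d$ be the volume of the unit ball, and let $j$ be the first positive zero of the Bessel function $J_{d/2-1}$, so that $j^2$ is the first Dirichlet eigenvalue of the ball. Define
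\begin{equation}\label{eq:lambda}
L=\|p\|_\infty\sqrt{\det\Sigma},\qquad
\lambda_N=\Big(\frac{4j^2}{d}\Big)^{\frac d{d+2}}\Big(\frac{\omega_dL}{N}\Big)^{\frac2{d+2}},
\end{equation}
where $\|p\|_\infty$ is the essential supremum. In this section the model is fixed and $N\to\infty$.

\subsection{A lower bound for all initialisations}

An initialisation could favour one region of $\R^d$, and the posterior could happen to lie there. A diffuse prior expresses that this region is unknown. We therefore test $\Lambda$ against all \emph{translates} of the model, obtained by replacing $x_1$ with $x_1-\theta$ in $G_1$, $M_2$ and $G_2$. Apart from $\theta$, the initialisation may use full knowledge of the model. If $\Lambda$ commutes with translations, then $\theta$ plays no role.

\begin{theorem}\label{t:lower}
Suppose that $p$ is bounded and has a finite covariance. For every $\eta>0$ there are $K$ and $N_0$ with the following property. For every $N\ge N_0$ and every initialisation with $N$ particles, some translate of the model has a function $f\in\cF_K$ such that
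\[
\Delta(f)\ge\langle f,Pf\rangle_\pi\ge(1-\eta)\lambda_N .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Linear test functions detect the Fisher information of the smoothed cloud, and rapidly oscillating test functions detect its volume. The Faber--Krahn inequality prevents both from being small.

\subsection{Stratified Bessel initialisation}

Let $\phi(z)\propto|z|^{1-d/2}J_{d/2-1}(j|z|)\,1(|z|<1)$, normalised so that $\int\phi^2=1$, and put
\begin{equation}\label{eq:bessel}
q(z)=a^{-d}\phi(z/a)^2,\qquad a=\Big(\frac{4j^2N}{d\,\omega_dL}\Big)^{\frac1{d+2}}.
\end{equation}
The radius $a$ is chosen so that
\begin{equation}\label{eq:balance}
\lambda_N=\frac{4j^2}{d\,a^2}=\frac{L\,\omega_da^d}{N}.
\end{equation}
Partition the ball $\{|z|<a\}$ into cells $A_1,\ldots,A_N$ of $q$-probability $1/N$. We require that, for each fixed $h>0$, the cells of diameter greater than $h$ have total volume $o(a^d)$.

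Such partitions exist. Take a grid of cubes of side $h_N\to0$ with $a^d/(Nh_N^d)\to0$. Cut as many cells as possible from each cube, and form the remaining cells from what is left over. The leftover set has $q$-probability $O(a^d/(Nh_N^d))$, and hence volume $o(a^d)$.

\begin{algorithm}
\caption{$\textsc{Bessel-Init}(\dot x_1;\Sigma,a,N)$}\label{alg:bessel}
\begin{algorithmic}[1]
\State \label{line:safe} With probability $N^{-2}$, use the auxiliary initialisation with standard multivariate Cauchy increments, and stop.
\State Draw $Z_i$ from $q$ conditioned on $A_i$, independently for $i\in\{1{:}N\}$.
\State Draw $I$ uniformly from $\{1{:}N\}$.
\State \textbf{output} the points $\dot x_1+\Sigma^{1/2}(Z_i-Z_I)$, $i\ne I$, in random order.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:bessel} commutes with translations. Line \ref{line:safe} is a safeguard which lets the chain return from the far tails. When $d=1$, we have $\phi(z)=\cos(\pi z/2)$, the cells can be taken to be quantile intervals, and $\lambda_N=(2\pi L/N)^{2/3}$.

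\begin{theorem}\label{t:upper}
Under Assumption \ref{a:model}, the CPF initialised by Algorithm \ref{alg:bessel} satisfies
$\sup_{f\in\cF_K}\Delta(f)\le(1+o(1))\lambda_N$ for every $K$. Consequently,
\[
\lim_{K\to\infty}\lim_{N\to\infty}\ \frac1{\lambda_N}\,\inf_\Lambda\,\sup_\theta\sup_{f\in\cF_K}\Delta(f)=1,
\]
where the inner limit may be read as either $\liminf$ or $\limsup$. If $p$ has compact support, then the norm of $P$ on the centred functions in $L^2(\pi)$ is $(1+o(1))\lambda_N$.
\end{theorem}

Thus a worst-case $\iact$ of $1+\epsilon$ requires of the order of $\epsilon^{-(d+2)/2}$ particles with a flat prior, whereas $O(\epsilon^{-1})$ particles suffice with a fixed proper prior. The dynamics and the data enter the constant only through $L$.

\subsection{Optimal scaling of the FDI-CPF}

Consider the FDI-CPF with proposal covariance $C$. Let $\rho(C)$ and $\iact(C)$ be the lag-one autocorrelation and the $\iact$, averaged over the coordinates of $\xi$. Then $2d(1-\rho(C))$ is the mean squared jump of $\xi$. Define
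\[
\kappa_0=\sqrt{\det\Sigma}\;\E[p(X_1)],\qquad \kappa_2=\sqrt{\det\Sigma}\;\E[|\xi|^2p(X_1)],
\]
and
\[
c_N=\Big(\frac{2N}{\kappa_2\,\omega_d}\Big)^{\frac2{d+2}}\Big(\frac{d+2}{4\log N}\Big)^{\frac d{d+2}}.
\]

\begin{theorem}\label{t:gauss}
Suppose that Assumption \ref{a:model} holds.
\begin{enumerate}[(i)]
\item We have $\inf_C\rho(C)\sim(1+2/d)/c_N$. A sequence $C_N$ attains this asymptotically if and only if $C_N/c_N\to\Sigma$.
\item For such a sequence, $1-\alpha\sim2\kappa_0/(\kappa_2c_N)$. That is,
\begin{equation}\label{eq:logit}
\logit\alpha=\frac2{d+2}\log N-\frac d{d+2}\log\log N+\mathrm{const}+o(1).
\end{equation}
\item If $\E e^{t|\xi|^2}<\infty$ for some $t>0$, then (i) also holds with $(\iact(C)-1)/2$ in place of $\rho(C)$.
\item If $\limsup\alpha<1$ along a sequence $C_N$, then $\liminf\rho(C_N)>0$.
\end{enumerate}
\end{theorem}

Part (i) justifies the covariance adaptation of \cite{kv}. It also shows that Gaussian proposals miss the rate $\lambda_N$ by a factor of order $(\log N)^{d/(d+2)}$. Formula \eqref{eq:logit} is the nearly linear relationship seen in \cite[Section 4.3]{kv}, and the slope $2/(d+2)$ is the same for all models.

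If $p$ is normal, then $\kappa_0=(4\pi)^{-d/2}$ and $\kappa_2=d\kappa_0/2$, so $1-\alpha\sim4/(dc_N)$. For $N=32$ and $N=64$, this leading term gives $\alpha=0.82$ and $0.88$ when $d=1$, and $\alpha=0.77$ and $0.82$ when $d=2$. These values lie in the range $0.7$--$0.9$ found in \cite{kv}, although the theorem gives no error bound at such $N$.

\subsection{A tuning rule}

The optimal acceptance rate depends on $N$, $d$ and the model. The following equation does not. We propose to take $C=c\Sigma$, where $c$ solves
\begin{equation}\label{eq:rule}
c\;\E\big[\,|\xi|^2\,1(B_1=1)\,\big]=2 ,
\end{equation}
and $\xi$ is the standardised initial state of the reference. The adaptive method of \cite{kv} already estimates $\mu$ and $\Sigma$, and computes the backward sampling probability $V^{(1)}$ of $B_1=1$. Equation \eqref{eq:rule} is the equilibrium condition of the update
$\log c\leftarrow\log c+\gamma\,(2-c\,|\xi|^2V^{(1)})/d$, where $\gamma$ is a step size.

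\begin{theorem}\label{t:rule}
Suppose that Assumption \ref{a:model} holds. For every $N\ge2$, equation \eqref{eq:rule} has a solution, and every solution satisfies $c\ge2/d$. As $N\to\infty$, any sequence of solutions satisfies $c/c_N\to1$, and is therefore optimal in the sense of Theorem \ref{t:gauss}.
\end{theorem}

Theorems \ref{t:upper}--\ref{t:rule} are proved in Appendix \ref{app:main}, using the expansion of Appendix \ref{app:expansion}.

\section{Examples}
\label{sec:examples}

The rule \eqref{eq:rule} was derived for fixed $d$ and large $N$. We now show that it also works outside this regime. The proofs are in Appendix \ref{app:examples}.

\subsection{The multivariate normal model}

Let $T=1$ and let $G_1$ be a normal density on $\R^d$. Define the efficiency of a scale $c$ by
\[
\mathrm{eff}(c)=\frac{1-\rho(c\Sigma)}{\sup_C\{1-\rho(C)\}},
\]
which is its mean squared jump relative to the best possible.

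\begin{theorem}\label{t:normal}
There is a universal constant $e_0>0$ such that $\mathrm{eff}(c)\ge e_0$ for all $N\ge2$, all $d\ge1$ and all solutions $c$ of \eqref{eq:rule}. Moreover, $\mathrm{eff}(c)\to1$ as $N\to\infty$, uniformly over $d$ and over the solutions.
\end{theorem}

\subsection{The noisy random walk}

Let $d=1$, $M_k(x,\cdot)=N(x,\sigma^2)$ and $G_k=\exp(-x_k^2/2)$. This is a random walk observed with unit noise, with all observations equal to zero. We use backward sampling. For fixed $\sigma$, the backward weights at time one become equal as $C\to0$, so that $\alpha\to1-1/N$. The target $0.8$ can therefore be met whenever $N\ge6$.

\begin{theorem}\label{t:rw}
Fix $T\ge N\ge2$ and let $\sigma\to0$. If $C=C(\sigma)$ is chosen so that $\alpha\ge0.6$, then $\iact(C)\to\infty$. If $C=c\Sigma$ with $c$ solving \eqref{eq:rule}, then $\iact(C)$ remains bounded.
\end{theorem}

The acceptance rate fails here because resampling causes rejections which have nothing to do with the width of the cloud. They can be removed only by shrinking the cloud to a vanishing fraction of the posterior width. The bound $c\ge2/d$ rules this out for \eqref{eq:rule}.

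\section{Discussion}
\label{sec:discussion}

Theorems \ref{t:lower} and \ref{t:upper} give the exact asymptotic cost of a flat prior for the CPF. They show that the auxiliary variable method of \cite{kv} has the optimal exponent, and that changing the proposal shape and stratifying give the optimal constant. Theorems \ref{t:gauss}--\ref{t:rw} show that no fixed acceptance rate is optimal, and provide a substitute.

The results have the following limits. Theorems \ref{t:lower}--\ref{t:rule} fix $d$ and $T$, and we expect convergence in Theorem \ref{t:gauss} to be slow because of the logarithms. We optimise for a given $N$, and do not address the choice of $N$ under a serial cost. The lower bound is a worst case over test functions, so a particular smooth function may do better. It also relies on the Gibbs-type selection of the path, and does not cover Metropolised selection. Finally, we analyse the solutions of \eqref{eq:rule}, but we have neither proved convergence of the adaptation nor tested it numerically.

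\begin{thebibliography}{99}
\bibitem{pmcmc} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 2010.
\bibitem{alpw} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022.
\bibitem{alv} C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 2018.
\bibitem{bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1981.
\bibitem{carigi} G. Carigi, N. E. Glatt-Holtz, C. F. Mondaini and G. Senn. On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms. arXiv:2607.04466, 2026.
\bibitem{chavel} I. Chavel. \emph{Eigenvalues in Riemannian Geometry}. Academic Press, 1984.
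\bibitem{cs} N. Chopin and S. S. Singh. On particle Gibbs sampling. \emph{Bernoulli} 21, 2015.
\bibitem{craiu} R. V. Craiu and C. Lemieux. Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling. \emph{Stat. Comput.} 17, 2007.
\bibitem{dkp} P. Del Moral, R. Kohn and F. Patras. On particle Gibbs samplers. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\bibitem{fm} P. Fearnhead and L. Meligkotsidou. Augmentation schemes for particle MCMC. \emph{Stat. Comput.} 26, 2016.
\bibitem{ft} A. Finke and A. H. Thiery. Conditional sequential Monte Carlo in high dimensions. \emph{Ann. Statist.} 51, 2023.
\bibitem{madprops} N. E. Glatt-Holtz, A. J. Holbrook, J. A. Krometis and C. F. Mondaini. Mad props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899, 2026.
\bibitem{kv} S. Karppinen and M. Vihola. Conditional particle filters with diffuse initial distributions. arXiv:2006.14877, 2020.
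\bibitem{lv} P. Laitinen and M. Vihola. Iterated sampling importance resampling with adaptive number of proposals. arXiv:2512.00220, 2025.
\bibitem{levit} B. Ya. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 1980.
\bibitem{ldm} F. Lindsten, R. Douc and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Stat.} 42, 2015.
\bibitem{neal} R. M. Neal. MCMC using ensembles of states for problems with fast and slow variables such as Gaussian process regression. arXiv:1101.0387, 2011.
\bibitem{pz} F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
\bibitem{rgg} G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7, 1997.
\bibitem{stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 1959.
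\bibitem{tjelmeland} H. Tjelmeland. Using all Metropolis--Hastings proposals to estimate mean values. Technical report, NTNU, 2004.
\bibitem{whiteley} N. Whiteley. Discussion of \cite{pmcmc}. \emph{J. R. Stat. Soc. B} 72, 2010.
\end{thebibliography}

\appendix

\section{Reduction to the first marginal}

After an affine change of $x_1$, we assume from now on that $\mu=0$ and $\Sigma=I_d$. Then $\xi=X_1$ and $L=\|p\|_\infty$. We write $\|\cdot\|_k$ for the norm of $L^k(\pi)$, $\|\cdot\|_{L^1}$ for the Lebesgue $L^1$ norm, and $|D|$ for the volume of a set $D$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $N$.

Shuffle the initial particles, so that the reference has a uniformly distributed index $I$ in the cloud $\bx=(x^1,\ldots,x^N)$. Put
\[
S=\sum_ip(x^i),\qquad W^i=\frac{p(x^i)}S .
\]
By the symmetry of $m$, the cloud has stationary law $N^{-1}S\,m(\ud\bx)$. Given $\bx$, the pair $(I,X_{2:T})$ has the law $\pi_\bx$ under which $I=i$ with probability $W^i$ and $X_{2:T}\sim\pi(\cdot\mid x^I)$. For functions $g$ and $\psi\ge0$ on $\R^d$, define
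\[
\cA(g)=\E\Big[\Big(\sum_iW^ig(x^i)\Big)^2\Big],\qquad r(\psi)=\E[\psi(X_1)1(B_1=I)].
\]
Thus $r(1)=1-\alpha$, and \eqref{eq:rule} reads $c\,r(|x|^2)=2$.

\begin{lemma}\label{l:reduce}
The transition $P$ is reversible and positive. Let $f\in L^2(\pi)$ and $g(x)=\E[f\mid X_1=x]$.
\begin{enumerate}[(a)]
\item We have $\langle f,Pf\rangle\ge\cA(g)$ and $r(\psi)\ge\E[\psi(X_1)W^I]$, with equality if $T=1$.
\item Suppose that the potentials are bounded. Put
\[
K_0=\frac1\cZ\prod_k\|G_k\|_\infty,\qquad \bar G=\frac1N\sum_i\frac{G_1(x^i)}{\|G_1\|_\infty},\qquad
\varepsilon=\min\Big\{1,\frac{2TK_0\bar G}S\Big\}.
\]
Then $\langle f,Pf\rangle\le\cA(g)+\E[\varepsilon f^2]$ and $r(\psi)\le\E[\psi(X_1)(W^I+\varepsilon)]$.
\item Suppose in addition that the two-particle marginal of $m$ dominates $k(x,y)\,\ud x\,\ud y$. Put $\beta(x)=2^{-T-3}K_0^{-1}\inf_{|y|^2\le2d}k(x,y)$. If $\pi(h)=0$, then
\[
\sum_{n\ge0}\langle h,P^nh\rangle\le\E[h^2/\beta(X_1)].
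\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\bx$, the algorithm applies a transition $P_\bx$ to $(I,X_{2:T})$. If $T=1$, this is an independent draw from $\pi_\bx$. Otherwise it is an ordinary CPF with $n=T-1$ steps. The first state of this CPF is the pair $(i,x_2)$, with initial law proportional to $G_1(x^i)M_2(x^i,\ud x_2)$, and its potentials are $G_{2:T}$. Its target is $\pi_\bx$, and its normalising constant is $\cZ_\bx=\cZ S/\sum_iG_1(x^i)$.

Under the extended target of particle Gibbs, ancestor tracing redraws the path given the particles and their ancestor indices, and backward sampling redraws it given the particles only \cite{pmcmc,whiteley,cs}. In both cases, $\langle\varphi,P_\bx\varphi\rangle$ is the second moment of the corresponding conditional expectation of $\varphi$. So $P_\bx$ is reversible and positive, and by Jensen's inequality its quadratic form is no larger with backward sampling than with ancestor tracing.

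For ancestor tracing, we use the minorisation of \cite[Corollary 12]{alv}. With $H=\prod_{k\ge2}\|G_k\|_\infty$, it states that $P_\bx\ge e_\bx\pi_\bx$, where
\[
e_\bx=\frac{(1-1/N)^n}{1+\{1-(1-2/N)^n\}(H/\cZ_\bx-1)} .
\]
This gives $1-e_\bx\le2nH/(N\cZ_\bx)$ and $e_\bx\ge2^{-n}\cZ_\bx/H$. Therefore $1-e_\bx\le\varepsilon$ and $e_\bx\ge2^{-T}S/(NK_0)$. These two bounds also hold for $T=1$, with $e_\bx=1$. For both ways of selecting the path,
\[
0\le\langle\varphi,P_\bx\varphi\rangle-\pi_\bx(\varphi)^2\le(1-e_\bx)\var_{\pi_\bx}(\varphi),
\]
where the first inequality needs only positivity. To obtain (a) and (b), apply this to $f$ and to the indicators of $\{I=i\}$, and average over $\bx$.

For (c), the Dirichlet form of $P_\bx$ is at least $e_\bx\var_{\pi_\bx}(\varphi)$. Write the variance as a double sum over indices, discard the diagonal, and integrate against $N^{-1}S\,m(\ud\bx)$. The powers of $S$ cancel, and we get
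\[
\langle\varphi,\varphi-P\varphi\rangle\ge\frac{2^{-T-2}}{K_0}\iint k(x_1,y_1)\{\varphi(x)-\varphi(y)\}^2\pi(\ud x)\pi(\ud y).
\]
The set $U=\{|y_1|^2\le2d\}$ has probability at least $1/2$. By Jensen's inequality, the right side is at least $\E[\beta(X_1)\{\varphi-\pi(\varphi\mid U)\}^2]$. Now apply the Cauchy--Schwarz inequality in the variational formula
$\sum_{n\ge0}\langle h,P^nh\rangle=\sup_\varphi\{2\langle h,\varphi\rangle-\langle\varphi,\varphi-P\varphi\rangle\}$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}
\label{app:lower}

Let $\nu$ be the empirical measure of $n\le N$ points $z_1,\ldots,z_n$, and write $F_\nu(u)=\int F(u+z)\nu(\ud z)$. Let $X\sim p$, let $I$ be independent and uniform on $\{1{:}n\}$, and consider the cloud $(U+z_i)$, where $U=X-z_I$. The density of $U$ is $p_\nu$, and the functional $\cA$ of this cloud is
\[
\cA_\nu(g)=\E\big[\E[g(X)\mid U]^2\big]=\int\frac{\{(pg)_\nu\}^2}{p_\nu}.
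\]
Let $\mathcal G_K$ be the set of functions $g$ with $\int pg=0$, $\int pg^2\le1$ and $|g|\le K$. The first lemma is an averaging argument of Hunt--Stein type.

\begin{lemma}\label{l:average}
Let $\cA^\theta$ be the functional $\cA$ for the translate by $\theta$, with $g$ evaluated at $x-\theta$. For every initialisation and every $\epsilon>0$, there is a random $\nu$ with at most $N$ points such that
$\sup_\theta\cA^\theta(g)\ge\E\cA_\nu(g)-\epsilon K^2$ for all $K$ and all $g\in\mathcal G_K$.
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on a cube $H$ of side $t$, independently of $X\sim p$. Put the reference at $\theta+X$, draw the cloud, and select a point $\theta+\tilde X$ from it with weights $p(\cdot-\theta)$. The average of $\cA^\theta(g)$ is $\E[g(X)g(\tilde X)]$. Since $\tilde X\sim p$ is independent of $\theta$, the selected point lies in $H$ with probability $1-O(1/t)$.

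We make two changes, each of which alters the law of $(X,\tilde X)$ by $O(1/t)$ in total variation. First, let $\theta+X$, rather than $\theta$, be uniform on $H$ and independent of $X$. Second, delete the points outside $H$ before selecting. The remaining configuration is then independent of $X$. By the symmetry of $m$, the reference is uniformly distributed among its points. So $\E[g(X)g(\tilde X)]$ has become $\E\cA_\nu(g)$, where $\nu$ is the empirical measure of the remaining points. It remains to take $t$ large.
\end{proof}

We use the Faber--Krahn inequality \cite{chavel}: if $w\in H^1(\R^d)$ vanishes outside a set $\Omega$ of finite volume, then $\int|\nabla w|^2\ge j^2(\omega_d/|\Omega|)^{2/d}\int w^2$. For a density $\varrho$ and $t>0$, let
\[
\cJ(\varrho)=\int\frac{|\nabla\varrho|^2}\varrho,\qquad V_t(\varrho)=\int\frac\varrho{\varrho+t}.
\]

\begin{lemma}\label{l:fk}
For every smooth positive density $\varrho$ and every $\tau\in(0,1)$,
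\[
\frac d{d+2}\,\frac{\cJ(\varrho)}{4j^2}+\frac2{d+2}\,\frac{V_\tau(\varrho)}{\omega_d}\ge1-O(\tau^{1/4}),
\]
where the constant depends only on $d$.
\end{lemma}

\begin{proof}
We may assume that $\cJ(\varrho)<\infty$ and that $V=V_\tau(\varrho)\le(d+2)\omega_d/2$. Put $\Omega=\{\varrho>\sqrt\tau\}$ and $w=(\sqrt\varrho-\tau^{1/4})_+$. Then $|\Omega|\le(1+\sqrt\tau)V$ and $\int_{\Omega^c}\varrho\le(\sqrt\tau+\tau)V$. Hence
\[
\int w^2\ge1-(\sqrt\tau+\tau)V-2\tau^{1/4}|\Omega|^{1/2}=1-O(\tau^{1/4}).
\]
Since $\cJ(\varrho)\ge4\int|\nabla w|^2$, the Faber--Krahn inequality gives
$\cJ(\varrho)/(4j^2)\ge(1-O(\tau^{1/4}))(V/\omega_d)^{-2/d}$. The claim follows from the weighted arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Fix a small $\eta>0$ and write $\lambda=\lambda_N$. Let $K\ge1$ be large enough to bound the test functions used below; it depends only on $p$ and $\eta$. For a random $\nu$ with at most $N$ points, put $\hat\lambda=\sup_{g\in\mathcal G_K}\E\cA_\nu(g)$. By Lemmas \ref{l:reduce}(a) and \ref{l:average}, it suffices to show that $\hat\lambda\ge(1-4\eta-o(1))\lambda$, uniformly over the law of $\nu$. We may assume that $\hat\lambda\le\lambda$.

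\emph{Step 1: the cloud varies slowly.} Let $\psi$ be a density with $\psi\le bp$, where $b\ge1$. Then $g=(\psi/p-1)/b$ belongs to $\mathcal G_1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psi}
\E\|\psi_\nu-p_\nu\|_{L^1}\le b\sqrt\lambda .
\end{equation}
For all sufficiently small $|y|$, the function $\min\{p,p(\cdot+y)\}$ has integral at least $1/2$. Its normalisation $\psi$ satisfies both $\psi\le2p$ and $\psi(\cdot-y)\le2p$. So $\E\|p_\nu(\cdot-y)-p_\nu\|_{L^1}\le4\sqrt\lambda$ for such $y$. By the triangle inequality, the left side is $O((1+|y|)\sqrt\lambda)$ for all $y$.

Put $\ell=\lambda^{-3/8}$, let $\zeta$ be the density proportional to $\exp\{-(1+|x/\ell|^2)^{1/2}\}$, and let $\varrho=\zeta_\nu$. Then
\begin{equation}\label{eq:smooth}
|\nabla\varrho|\le\varrho/\ell,\qquad\|\nabla^2\varrho\|\le2\varrho/\ell^2,\qquad\varrho(u+x)\le e^{|x|/\ell}\varrho(u).
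\end{equation}
Moreover,
\begin{equation}\label{eq:conv}
\|p*\varrho-\varrho\|_{L^1}\le\E|X|\,\|\nabla\varrho\|_{L^1}\le\sqrt{d\,\cJ(\varrho)}\le\sqrt d/\ell .
\end{equation}
Since $p*\varrho=p_\nu*\zeta$, we conclude that
\begin{equation}\label{eq:close}
\E\|p_\nu-\varrho\|_{L^1}\lesssim\ell\sqrt\lambda+1/\ell\to0 .
\end{equation}

\emph{Step 2: Fisher information.} Take the vector-valued function
$g(x)=(x-\E[X\mid|X|\le R])1(|x|\le R)$. Here $R$ is fixed and so large that the symmetric matrix $B=\E[g(X)X^{\mathrm T}]$ satisfies $B\ge(1-\eta)I_d$. The components $g_k$ belong to $\mathcal G_K$.

Fix $\nu$. Let $Y$ be the sum of $U$ and independent noise with density $\zeta$. Given $X=x$, the density of $Y$ is $\varrho(\cdot-x)$. With $\varphi=-\nabla\log\varrho$,
\[
\sum_k\cA_\nu(g_k)\ge\E\big|\E[g(X)\mid Y]\big|^2\ge2\E[g(X)\cdot\varphi(Y)]-\E|\varphi(Y)|^2 .
\]
By \eqref{eq:smooth} and Taylor's formula, $\E[g(X)\varrho(y-X)]=-B\nabla\varrho(y)+O(\ell^{-2})\varrho(y)$. Writing $\cJ=\cJ(\varrho)$, we obtain
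\[
\E[g(X)\cdot\varphi(Y)]\ge(1-\eta)\cJ-O(\ell^{-2}\sqrt\cJ).
\]
Since $|\varphi|\le1/\ell$, \eqref{eq:conv} gives $\E|\varphi(Y)|^2\le\cJ+\ell^{-2}\sqrt{d\cJ}$. Therefore
$\sum_k\cA_\nu(g_k)\ge(1-3\eta)\cJ-O(\ell^{-4})$. As $\ell^{-4}=\lambda^{3/2}$,
\begin{equation}\label{eq:fisher}
\hat\lambda\ge(1-3\eta)\,\E\cJ(\varrho)/d-o(\lambda).
\end{equation}

\emph{Step 3: volume.} Let $A=\{p>(1-\eta)L\}$, $p_A=\int_Ap>0$ and $\psi=p1_A/p_A$. Divide $\R^d$ into cubes of side $h$, and give them independent symmetric signs. Let $g$ be $1_A/\sqrt{p_A}$ times the sign, so that $\int pg^2=1$. The average of $g(x)g(y)$ over the signs is non-negative for all $x,y$. Keeping only the diagonal terms in $\{(pg)_\nu\}^2$, we see that the average of $\cA_\nu(g)$ over the signs is at least
\[
\frac1n\int\frac{(p^21_A/p_A)_\nu}{p_\nu}\ge\frac{(1-\eta)L}N\int\frac{\psi_\nu}{p_\nu}.
\]
Centring $g$ puts it in $\mathcal G_K$ and reduces $\cA_\nu(g)$ by $(\int pg)^2$. The average of $(\int pg)^2$ over the signs tends to zero as $h\to0$. So
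$\hat\lambda\ge(1-\eta)(L/N)\,\E\int\psi_\nu/p_\nu$.

For $t>0$, the function $x\mapsto x/(x+t)$ is $1/t$-Lipschitz on $[0,\infty)$. Hence
\[
\int\frac{\psi_\nu}{p_\nu}\ge\int\frac{\psi_\nu}{p_\nu+t}\ge V_t(\varrho)-\frac{\|\psi_\nu-p_\nu\|_{L^1}+\|p_\nu-\varrho\|_{L^1}}t .
\]
Take $t=\tau a^{-d}$, with $\tau$ fixed and $a$ as in \eqref{eq:bessel}. By \eqref{eq:psi}, \eqref{eq:close} and \eqref{eq:balance},
\begin{equation}\label{eq:volume}
\hat\lambda\ge(1-\eta)(L/N)\,\E V_t(\varrho)-o(\lambda).
\end{equation}

\emph{Step 4: conclusion.} Let $\varrho^\circ(x)=a^d\varrho(ax)$. By \eqref{eq:balance},
\[
\frac{\cJ(\varrho)}d=\lambda\,\frac{\cJ(\varrho^\circ)}{4j^2},\qquad \frac LN\,V_t(\varrho)=\lambda\,\frac{V_\tau(\varrho^\circ)}{\omega_d}.
\]
Add \eqref{eq:fisher} and \eqref{eq:volume} with the weights $d/(d+2)$ and $2/(d+2)$, and apply Lemma \ref{l:fk} to $\varrho^\circ$. This gives $\hat\lambda/\lambda\ge(1-3\eta)(1-O(\tau^{1/4}))-o(1)$. Choosing $\tau$ small completes the proof.
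\end{proof}

\section{An expansion of the autocorrelations}
\label{app:expansion}

Assumption \ref{a:model} holds throughout this appendix. Let $Z_1,\ldots,Z_N$ be independent, with densities $q_1,\ldots,q_N$, and let $q=N^{-1}\sum_iq_i$. Let $I$ be uniform and $Y=Z_I-X_1$. We consider the cloud $(Z_i-Y)$. The FDI-CPF is the case $q_i=q=N(0,C)$. Suppose that $\sqrt q\in H^1(\R^d)$, and put
\[
J=\int\frac{\nabla q\,\nabla q^{\mathrm T}}q,\qquad s=\|J\|^{-1/2},\qquad R=s^{1/8}.
\]

\begin{definition}
A sequence of such initialisations, with $N\to\infty$ and $s\to\infty$, is \emph{regular with volume} $v\to0$ if there are sets $D$ and numbers $\delta\to0$ as follows. We write $o_*$ for $o(s^{-2}+v)$.
\begin{enumerate}[(R1)]
\item If $y\in D$ and $|x|\le R$, then $Nq(y)\ge1/\delta$ and $|q(y+x)/q(y)-1|\le\delta$.
\item We have $|D|/N=v+o_*$ and $\sup_{|x|\le R}\int_{D^c}q(y+x)\,\ud y=o_*$.
\item The density $q$ is twice continuously differentiable within distance $R$ of $D$, and
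\[
\int_D\sup_{|x|\le R}\frac{\|\nabla^2q(y+x)\|^2}{q(y)}\,\ud y+\int_{D^c}\frac{|\nabla q|^2}q=o(s^{-2}).
\]
\end{enumerate}
\end{definition}

Let $\E_0$ and $\var_0$ refer to the law of $Z_{1:N}$, with $y$ fixed. Define
\[
S_F(y)=\sum_iF(Z_i-y),\qquad\cV(F)=\int_D\frac{\var_0S_F(y)}{N^2q(y)}\,\ud y .
\]
Then $\sqrt\cV$ is a seminorm. If $F$ vanishes outside $\{|x|\le R\}$, then by (R1) and (R2),
\begin{equation}\label{eq:V}
\cV(F)\le(1+\delta)\frac{|D|}N\int F^2=(v+o_*)\int F^2 .
\end{equation}

For centred $f$, let $f'=\{f-\pi(f\mid|x_1|\le R)\}1(|x_1|\le R)$. This is an orthogonal projection of $f$, with $\|f'\|_4\le2\|f\|_4$. For large $N$, we have $\|f-f'\|_2^2\le2\E[f^2;|X_1|>R]$. By Assumption \ref{a:model}(ii), it follows that
\begin{equation}\label{eq:trunc}
\|f-f'\|_2=O(s^{-k})\|f\|_4\qquad\text{for every }k.
\end{equation}

\begin{lemma}\label{l:expand}
Consider a regular sequence. For centred $f$, let $g(x)=\E[f'\mid X_1=x]$ and $b=\E[g(X_1)X_1]$. Then, uniformly in $f$ and for every $k$,
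\begin{equation}\label{eq:expand}
\langle f,Pf\rangle=b^{\mathrm T}Jb+\cV(pg)+o_*\|f\|_2^2+O(s^{-k})\|f\|_4^2 .
\end{equation}
The last term is absent if $p$ has compact support. If all $q_i$ are equal, then $\cV(pg)$ may be replaced by $v\int p^2g^2$. Moreover, for $\psi=1$ and $\psi=|x|^2$,
\begin{equation}\label{eq:reject}
r(\psi)=v\int\psi p^2+o_* .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, we may replace $f$ by $f'$. Write $n=Nq(y)$ and $S=S_p(y)$, and let $S'$ be the part of $S$ which comes from particles with $|x^i|\le R$. The stationary law of $(Y,Z_{1:N})$ is $N^{-1}S\,\ud y\prod_iq_i(z_i)\ud z_i$. Therefore
\[
\cA(g)=\frac1N\int\E_0\Big[\frac{S_{pg}^2}S\Big]\ud y,\qquad
\frac1N\int\E_0[S_{pg^2}\,\Phi]\,\ud y=\E[g(X_1)^2\Phi]
\]
for any non-negative function $\Phi$ of $(Y,Z_{1:N})$. Given $X_1=x$, the density of $Y$ is $q(\cdot+x)$. Given $(X_1,I,Y)$, the variables $Z_i$, $i\ne I$, keep their original laws and remain independent.

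\emph{Step 1: concentration.} Fix $\eta\in(0,1/2)$ and let $\cB=\{|S'/n-1|>\eta\}$. Given $(X_1,I,Y)$ with $Y\in D$, the variable $S'$ is a sum of independent terms in $[0,L]$. By (R1), its mean is $n(1+o(1))$, uniformly. Its fourth central moment is thus $O(n^2)$, and so the conditional expectation of $(1+S'/n)1_\cB$ is $O(n^{-2})$. Since $\int_Dq(y+x)n^{-2}\ud y\le(1+\delta)\delta|D|/N$, we have, uniformly in $|x|\le R$,
\begin{equation}\label{eq:bad}
\Pr(Y\notin D\mid X_1=x)+\E[(1+S'/n)1_\cB1(Y\in D)\mid X_1=x]=o_* .
\end{equation}

\emph{Step 2: the later time steps are negligible.} Averaging $q$ over translations in a ball of radius $t$ changes it by at most $t\|\nabla q\|_{L^1}\le t\sqrt d/s$ in $L^1$. By Assumption \ref{a:model}(iii), it follows that $\sup_y\int q(y+x)G_1(x)\ud x\to0$. Hence $\E[\bar G\mid X_1,I,Y]\to0$ uniformly. Outside $\cB$, we have $\varepsilon\le4TK_0\bar G/n$. Together with \eqref{eq:bad} and $\int_Dq(y+x)n^{-1}\ud y\le(1+\delta)|D|/N$, this shows that
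\begin{equation}\label{eq:eps}
\sup_{|x|\le R}\E[\varepsilon\mid X_1=x]=o_* .
\end{equation}
By Lemma \ref{l:reduce}, $\langle f,Pf\rangle=\cA(g)+o_*\|f\|_2^2$.

\emph{Step 3: removing the random denominator.} The Cauchy--Schwarz inequality gives $S_{pg}^2\le S_{pg^2}S'$. Replacing $S$ by $S'$ in $\cA(g)$ therefore changes it by at most
\[
\E\Big[g(X_1)^2\,\frac{S-S'}S\Big]\le\|g\|_4^2\,\Pr(|X_1|>R)^{1/2}=O(s^{-k})\|f\|_4^2 .
\]
The same bound on $S_{pg}^2$ and \eqref{eq:bad} show that $\{y\notin D\}$ contributes $o_*\|g\|_2^2$. They also show that $\{y\in D\}\cap\cB$ contributes $o_*\|g\|_2^2$, whether the denominator is $S'$ or $n$. Outside $\cB$, we have $S'=(1+O(\eta))n$. So, up to the errors in \eqref{eq:expand}, $\cA(g)$ is $1+O(\eta)$ times
\begin{equation}\label{eq:main}
\int_D\frac{\E_0S_{pg}^2}{N^2q(y)}\,\ud y=\int_D\frac{(\E_0S_{pg})^2}{N^2q(y)}\,\ud y+\cV(pg).
\end{equation}
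Since $\int pg=0$, Taylor's formula gives
\[
\frac1N\E_0S_{pg}(y)=\int p(x)g(x)q(y+x)\,\ud x=b\cdot\nabla q(y)+O\Big(\|g\|_2\sup_{|x|\le R}\|\nabla^2q(y+x)\|\Big).
\]
By (R3), the first term on the right of \eqref{eq:main} is $b^{\mathrm T}Jb+o(s^{-2})\|g\|_2^2$. In particular, by \eqref{eq:V}, the whole of \eqref{eq:main} is $O(s^{-2}+v)\|g\|_2^2$. Letting $\eta\to0$ proves \eqref{eq:expand}.

If the $q_i$ are equal, then $\var_0S_F=N\int F(x)^2q(y+x)\ud x-(\E_0S_F)^2/N$. With $F=pg$, the first part contributes $(v+o_*)\int p^2g^2$ to $\cV(pg)$, and the second contributes $O(s^{-2}/N)\|g\|_2^2$.

\emph{Step 4: rejections.} By Lemma \ref{l:reduce} and \eqref{eq:eps},
$r(\psi)=\E[\psi(X_1)p(X_1)/S;|X_1|\le R]+o_*$. On this event, $0\le p(X_1)/S'-p(X_1)/S\le(S-S')/S$, so we may replace $S$ by $S'$ as in Step 3. The ratio $p(X_1)/S'$ is at most one. By \eqref{eq:bad}, we may therefore restrict to $Y\in D$ and replace $S'$ by $n$, at the cost of a factor $1+O(\eta)$ and an error $o_*$. Finally, $\E[1(Y\in D)/n\mid X_1=x]=(1+O(\delta))|D|/N$. This proves \eqref{eq:reject}.
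\end{proof}

The higher lags are controlled by an argument in the style of weak Poincar\'e inequalities \cite{alpw}.

\begin{lemma}\label{l:lags}
Consider a sequence of initialisations and numbers $\lambda\to0$. Suppose that, for every $k$ and uniformly over centred $\varphi$,
\[
\langle\varphi,P\varphi\rangle=O(\lambda)\|\varphi\|_2^2+O(\lambda^k)\|\varphi\|_4^2 .
\]
Suppose also that the function $\beta$ of Lemma \ref{l:reduce}(c) satisfies $\|1/\beta\|_3=O(\lambda^{-k_0})$ for some $k_0$. Then $\Delta(f)=\langle f,Pf\rangle+O(\lambda^{3/2})$, uniformly over $f\in\cF_K$.
\end{lemma}

\begin{proof}
The numbers $\rho_i=\langle f,P^if\rangle$ are non-negative and non-increasing, and $\|P^if\|_4\le K$. Taking $\varphi=P^if$ gives $\rho_{2i+1}=O(\lambda)\rho_{2i}+O(\lambda^k)$. By induction, $\rho_{2i}\le\rho_{2i-1}=O(\lambda^i)$ for each fixed $i\ge1$. Also, $\rho_2\le(\rho_1\rho_3)^{1/2}=O(\lambda^{3/2})$. So the lags from $2$ to $2i-1$ contribute $O(\lambda^{3/2})$. For the remaining lags, apply Lemma \ref{l:reduce}(c) and H\"older's inequality to $h=P^if$:
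\[
\sum_{n\ge2i}\rho_n\le\|h\|_3^2\,\|1/\beta\|_3\le\rho_{2i}^{1/3}K^{4/3}\|1/\beta\|_3=O(\lambda^{i/3-k_0}).
\]
It suffices to take $i\ge3k_0+5$.
\end{proof}

\section{Proofs of Theorems \ref{t:upper}--\ref{t:rule}}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Omit line \ref{line:safe} at first, so that $q_i=Nq1_{A_i}$. The function $\phi$ is radial and smooth up to the boundary of the ball. It satisfies $\int|\nabla\phi|^2=j^2$ and $\phi(z)\asymp1-|z|$. By \eqref{eq:balance}, $J=\lambda_NI_d$, $s\asymp a$ and $N\asymp a^{d+2}$.

We check regularity with $v=\omega_da^d/N=\lambda_N/L$ and $D=\{|y|\le a-a^{1/4}\}$. Inside the ball, $Nq(y)\asymp(a-|y|)^2$ and $|\nabla\log q(y)|\lesssim1/(a-|y|)$, which gives (R1). A boundary layer of width $2a^{1/4}$ has $q$-probability $O(a^{-9/4})$, which gives (R2). Finally, $\|\nabla^2q\|\lesssim a^{-d-2}$ and $\int_D1/q\lesssim a^{2d+3/4}$. The two integrals in (R3) are thus $O(a^{-13/4})$ and $O(a^{-11/4})$.

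We claim that stratification removes $\cV$ for linear functions:
\begin{equation}\label{eq:strat}
\cV\big(p(x)\,x_k1(|x|\le R)\big)=o(v),\qquad k=1,\ldots,d,
\end{equation}
where $x_k$ here denotes a coordinate of $x\in\R^d$. By \eqref{eq:V} and approximation in $L^2(\ud x)$, it suffices to show that $\cV(F)=o(v)$ for each fixed Lipschitz function $F$ with compact support. Fix $h\in(0,1)$ and $y\in D$. By (R1), only $O(Nq(y))$ cells of diameter at most $h$ meet the support of $F(\cdot-y)$. Each contributes $O(h^2)$ to $\var_0S_F(y)$, so together they contribute $O(h^2v)$ to $\cV(F)$. If $\Omega$ is the union of the other cells, then these contribute at most $(1+\delta)Nq(y)\int_\Omega F(z-y)^2\ud z$ to the variance. Their contribution to $\cV(F)$ is at most $(1+\delta)|\Omega|N^{-1}\int F^2=o(v)$. Letting $h\to0$ proves \eqref{eq:strat}.

Now let $g$ and $b$ be as in Lemma \ref{l:expand}. On $\{|x|\le R\}$, write $pg=p\,(b\cdot x)+p\,(g-b\cdot x)$. Since $X_1$ is standardised,
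\[
\int p^2(g-b\cdot x)^2\le L(\|g\|_2^2-|b|^2).
\]
By \eqref{eq:V} and \eqref{eq:strat}, $\cV(pg)\le\lambda_N(\|g\|_2^2-|b|^2)+o(\lambda_N)\|g\|_2^2$. Adding $b^{\mathrm T}Jb=\lambda_N|b|^2$, we obtain from \eqref{eq:expand} that
\begin{equation}\label{eq:upper}
\langle f,Pf\rangle\le(1+o(1))\lambda_N\|f\|_2^2+O(\lambda_N^k)\|f\|_4^2\qquad\text{for every }k.
\end{equation}

Line \ref{line:safe} changes $P$ by at most $N^{-2}=o(\lambda_N)$ in operator norm, so \eqref{eq:upper} remains valid. It also lets us take $k(x,y)$ in Lemma \ref{l:reduce}(c) to be $N^{-2}$ times a Cauchy density in $y-x$. Then $1/\beta(x)\lesssim N^2(1+|x|)^{d+1}$, and Lemma \ref{l:lags} applies. This proves the bound on $\Delta$, and Theorem \ref{t:lower} then gives the minimax statement. If $p$ has compact support, the last term of \eqref{eq:upper} is absent. As $P$ is positive, this bounds its norm from above, and Theorem \ref{t:lower} bounds it from below.
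\end{proof}

For the FDI-CPF, $J=C^{-1}$, and $s^2$ is the smallest eigenvalue of $C$. Put
\[
\cL=\log\{Nq(0)\}=\log\frac N{(2\pi)^{d/2}\sqrt{\det C}},\qquad
v=\frac{\omega_d(2\cL)^{d/2}\sqrt{\det C}}N\ \propto\ \cL^{d/2}e^{-\cL}.
\]

\begin{lemma}\label{l:gauss}
If $s\to\infty$ and $\cL\to\infty$, then the FDI-CPF is regular with volume $v$, and
\begin{equation}\label{eq:gauss}
d\,\rho(C)=\tr C^{-1}+\kappa_2v+o_*,\qquad1-\alpha=\kappa_0v+o_*,\qquad r(|x|^2)=\kappa_2v+o_* .
\end{equation}
If instead $s\to\infty$ and $\cL$ is bounded above, then $\rho(C)$ and $r(|x|^2)$ are bounded away from zero.
\end{lemma}

\begin{proof}
Take $D=\{y:y^{\mathrm T}C^{-1}y\le t^2\}$, where $t^2=\min\{2\cL-\log\cL,\,s\}$. On $D$ we have $Nq\ge\sqrt\cL$. For $y\in D$ and $|x|\le R$, we have $|\log q(y+x)-\log q(y)|\lesssim tR/s\to0$. This is (R1).

The probability in (R2) is $O(t^{d-2}e^{-t^2/2})$. If $t^2=2\cL-\log\cL$, this is $O(v/\sqrt\cL)$, and $|D|/N\sim v$. Otherwise $t^2=s<2\cL$, and the probability, $|D|/N$ and $v$ are all $o(s^{-2})$. This is (R2).

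For (R3), note that $\|\nabla^2q(y+x)\|\lesssim s^{-2}(1+y^{\mathrm T}C^{-1}y)q(y)$ for $y\in D$ and $|x|\le R$, and that $t\to\infty$. Lemma \ref{l:expand}, applied to the coordinates of $X_1$, now gives \eqref{eq:gauss}.

For the last claim, observe that $\cA(g)$ and $\E[\psi(X_1)W^I]$ are non-increasing in $N$ when $C$ is fixed. For the second quantity this is clear. For the first, $\cA(g)$ is the second moment of the conditional expectation of $g(X_1)$ given $X_0$ and the unordered cloud, and adding a particle only randomises this information further.

Suppose that $\rho(C)$ or $r(|x|^2)$ tends to zero along a subsequence, and call this quantity $u$. Choose $N'\ge N$ so that the corresponding $\cL'$ tends to infinity, but so slowly that $v'/(u+s^{-2})\to\infty$. Apply \eqref{eq:gauss} with $N'$ particles to the model with $T=1$ and $G_1=p$. By Lemma \ref{l:reduce}(a) and monotonicity, $u\gtrsim v'$, which is a contradiction.
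\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
By Lemma \ref{l:reduce}(a), conditioning on $X_0$, and linear regression of $X_1$ on $X_0$,
\begin{equation}\label{eq:regress}
\rho(C)\ge\frac1d\,\E\big|\E[X_1\mid X_0]\big|^2\ge\frac1d\tr(I_d+C)^{-1}.
\end{equation}
So $\rho(C_N)\to0$ forces $s\to\infty$, and then $\cL\to\infty$ by Lemma \ref{l:gauss}. In that case \eqref{eq:gauss} holds and $\alpha\to1$. This proves (iv).

Write $(\det C)^{1/d}=tc_N$. If $t$ stays in a compact subset of $(0,\infty)$, then $\cL\sim\frac2{d+2}\log N$, and the definition of $c_N$ gives
\begin{equation}\label{eq:v}
\kappa_2c_Nv=(2+o(1))\,t^{d/2}.
\end{equation}
Hence $\rho(C_N)\sim(1+2/d)/c_N$ whenever $C_N/c_N\to I_d$.

Conversely, suppose that $\rho(C_N)=O(1/c_N)$ along a subsequence. Then \eqref{eq:gauss} holds, so both $\tr C^{-1}$ and $v$ are $O(1/c_N)$. The first bound keeps $t$ away from zero. The second keeps $t$ bounded, by \eqref{eq:v} and because $v$ increases with $\det C$ when $\cL>d/2$. Thus
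\[
c_N\rho(C)=\frac At+\frac2d\,t^{d/2}+o(1),\qquad A=\frac{(\det C)^{1/d}\tr C^{-1}}d\ge1 .
\]
The unique minimum is $1+2/d$, at $A=t=1$. Moreover, $A\to1$ and $t\to1$ imply that $C/c_N\to I_d$. This proves (i). Part (ii) follows from \eqref{eq:gauss} and \eqref{eq:v}.

For (iii), positivity gives $\iact(C)\ge1+2\rho(C)$. Suppose that $C_N/c_N\to I_d$. The two-particle density $k(x,\cdot)$ is that of $N(x,2C_N)$, so $1/\beta(x)\lesssim c_N^{d/2}\exp(|x|^2/c_N)$ for large $N$. The exponential moment gives $\|1/\beta\|_3\lesssim c_N^{d/2}$. By Lemmas \ref{l:expand} and \ref{l:lags} with $\lambda=1/c_N$, we get $\iact(C_N)=1+2\rho(C_N)+o(1/c_N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rule}]
Write $r=r(|x|^2)$. Since $r\le d$, we have $cr\le cd$, and every solution satisfies $c\ge2/d$. For fixed $N$, the law of the cloud is continuous in $c$ in total variation, so $r$ is continuous in $c$. As $c\to\infty$, the values of $p$ at the non-reference particles tend to zero in mean. Then $W^I\to1$ in probability, and $r\to d$ by Lemma \ref{l:reduce}(a). Hence a solution exists.

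Now let $N\to\infty$. If $c$ stayed in a compact subset of $(0,\infty)$ along a subsequence, then Chebyshev's inequality, applied given $X_0$, would show that $S\to\infty$ in probability. Since $W^I+\varepsilon\le\min\{2,O(1/S)\}$, Lemma \ref{l:reduce}(b) would give $r\to0$, contradicting $cr=2$. So $c\to\infty$ and $r\to0$. By Lemma \ref{l:gauss}, $\cL\to\infty$ and $\kappa_2cv\to2$. The function $c\mapsto cv$ is increasing when $\cL>d/2$. By \eqref{eq:v}, $\kappa_2cv\to2t^{1+d/2}$ at $c=tc_N$, for each fixed $t$. Therefore $c/c_N\to1$.
\end{proof}

\section{Proofs for the examples}
\label{app:examples}

\begin{proof}[Proof of Theorem \ref{t:normal}]
Here $p$ is the standard normal density. We first bound the optimum. Condition on the offsets $Z_{1:N}$, and use the notation of Appendix \ref{app:lower}. Since $\nabla p=-xp$, we have $\E[X\mid U]=-\nabla\log p_\nu(U)$, so $d\,\rho(C)=\E\cJ(p_\nu)$. Stam's inequality \cite{stam} states that $\cJ(\varrho)\ge2\pi ed\exp\{-2h(\varrho)/d\}$, where $h$ is the differential entropy. As $h(p_\nu)\le h(p)+\log N$, it follows that
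\begin{equation}\label{eq:stam}
\sup_C\{1-\rho(C)\}\le1-N^{-2/d}.
\end{equation}

Now let $C=cI_d$, where $c$ solves \eqref{eq:rule}. Put $u=c/(1+c)$ and $\Theta=\frac d2\log(1+c)$. Let $X$ be the reference, and let $\tilde X$ be a conditionally independent copy of $X$ given $X_0$. Then $X-\tilde X\sim N(0,2uI_d)$. Let $w$ and $\tilde w$ be the ratios of $p(X)$ and $p(\tilde X)$ to the marginal density of $X_0$, evaluated at $X_0$. The corresponding ratio for a non-reference particle has conditional mean one given $X_0$.

Let $X'$ be the output. By a change of measure and Jensen's inequality, as in \cite[Section 4]{alv}, we have for $F\ge0$ that
\begin{equation}\label{eq:isir}
\E[F(X,X');B_1\ne1]\ge\E\Big[F(X,\tilde X)\frac{N-1}{w+\tilde w+N-2}\Big]\ge\E[F(X,\tilde X)(1-\chi-\tilde\chi)],
\end{equation}
where $\chi=w/(w+N-1)$ and $\tilde\chi$ is defined likewise. Jensen's inequality also gives $\Pr(B_1=1\mid X,X_0)\ge\chi$. Take $F=1$ and $F=|X-\tilde X|^2$ in \eqref{eq:isir}, and use the Cauchy--Schwarz inequality with $\E|X|^4\le3d^2$. This yields
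\begin{equation}\label{eq:chi}
\E[|X|^2\chi]\le\frac2c\le d\sqrt{6\E\chi},\qquad1-\rho\ge u\big(1-2\sqrt{3\E\chi}\big).
\end{equation}
The Chernoff bound $\Pr(|X|^2\le td)\le\sqrt{et}$, valid for $t\le1/e$, shows that $\E\chi\le\sqrt{et}+2/(cdt)$. Consequently,
\begin{equation}\label{eq:cd}
cd\to\infty\quad\text{implies}\quad1-\rho\ge(1-o(1))u .
\end{equation}

We have $\log w=\Theta+\frac12\{|X_0|^2/(1+c)-|X|^2\}$. Thus $\log w-\Theta$ has the law of $\sqrt u$ times the inner product of two independent standard normal vectors. It is symmetric, with variance $ud\le2\Theta$. For $0<t\le1/2$,
\[
\E w^t=e^{t\Theta}(1-t^2u)^{-d/2}\le e^{(t+2t^2)\Theta}.
\]

Let $N\to\infty$, with $d$ varying arbitrarily. Passing to subsequences, we may assume that either $c\to\infty$ or $c$ is bounded. In the first case, $1-\rho\to1$ by \eqref{eq:cd}. In the second case, suppose that $\Theta\le(1-\eta)\log N$ infinitely often, for some $\eta\in(0,1)$. For these $N$ we have $cd=O(\log N)$. Taking $t=\eta/4$,
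\[
\E\chi\le(N-1)^{-t}\,\E w^t\le2N^{-\eta^2/8},
\]
which contradicts \eqref{eq:chi}. So, for every $\eta$, eventually $\Theta>(1-\eta)\log N$. Then $cd\ge2\Theta\to\infty$, and by concavity
\[
u=1-e^{-2\Theta/d}\ge(1-\eta)(1-N^{-2/d}).
\]
By \eqref{eq:stam} and \eqref{eq:cd}, $\mathrm{eff}(c)\to1$. This proves the uniform convergence.

It remains to bound $\mathrm{eff}(c)$ from below, uniformly in $d$, for each fixed $N$. We have $\Pr(w\ge1)\ge1/2$ and $\Pr(|X|^2\le d/50)\le1/4$, and $\chi\ge1/N$ when $w\ge1$. So \eqref{eq:chi} gives $cd\le400N$. The mean and variance of $\log w$ are then bounded in terms of $N$, and there is a constant $w_N$ such that $\Pr(w>w_N)\le1/8$. With probability at least $1/2$, both $\max\{w,\tilde w\}\le w_N$ and $|X-\tilde X|^2\ge2ud/50$. By the first inequality in \eqref{eq:isir},
\[
1-\rho\ge\frac u{100}\cdot\frac{N-1}{2w_N+N-2}.
\]
Finally, $u\ge2/(d+2)$ because $c\ge2/d$, while the right side of \eqref{eq:stam} is at most $2d^{-1}\log N$.
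\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rw}]
We use the original coordinates for the first claim. As $\sigma\to0$, the normal density $p$ converges to that of $N(0,1/T)$. Suppose that $C$ is bounded away from zero along a subsequence. With probability tending to one, the following hold:
\begin{enumerate}[(i)]
\item the initial particles are more than $2T\sqrt\sigma$ apart;
\item every particle, including the reference, is within $\sqrt\sigma$ of its parent;
\item every increment of the output path is at most $\sqrt\sigma$ in absolute value.
\end{enumerate}
For the reference and the output, this is because both have law $\pi$. On these events, the backward sampled index $B_1$ is the time-one ancestor of $B_T$. So it suffices to bound $\alpha$ for ancestor tracing.

Condition on the reference. Let $n_k$ be the number of particles at time $k$ which do not descend from the initial particle with index $1$. As long as (ii) holds, the descendants of that particle have weights at least $\gamma=\exp\{-(|\dot x_1|+T\sqrt\sigma)^2/2\}$. All weights are at most one. The $n_k$ other particles therefore have total normalised weight at most $n_k/(N\gamma)$. Hence, until (ii) fails, each resampling multiplies the expectation of $n_k$ by at most $(1-1/N)/\gamma$. Since $n_1=N-1$, the conditional probability that (ii) holds and $B_1\ne1$ is at most $\{(1-1/N)/\gamma\}^T\le e^{-1}\gamma^{-T}$. With $\xi$ standard normal, we obtain
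\[
\limsup\alpha\le\E\min\{1,e^{-1+\xi^2/2}\}=\Pr(|\xi|>\sqrt2)+\frac2{e\sqrt\pi}<0.58 .
\]
So $\alpha\ge0.6$ forces $C\to0$, and then $\rho(C)\to1$ by \eqref{eq:regress}. Jensen's inequality for the spectral measure gives $\iact\ge(1+\rho)/(1-\rho)\to\infty$.

For the second claim, use standardised coordinates, so that $p$ is standard normal for every $\sigma$. The lower bound $\E[|X_1|^2W^I]$ for $r(|x|^2)$ depends only on $c$ and $N$, and tends to one as $c\to\infty$. The solutions of \eqref{eq:rule} thus lie in an interval $[2,c_{\max}]$ which does not depend on $\sigma$. The constant $K_0$ stays bounded as $\sigma\to0$, because $\cZ$ and $\Sigma$ have positive limits. Hence $1/\beta(x)\lesssim\exp\{(|x|+\sqrt2)^2/8\}$, uniformly for small $\sigma$. By Lemma \ref{l:reduce}(c), $\iact\le2\E[X_1^2/\beta(X_1)]$, which is bounded.
\end{proof}

\end{document}
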